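# Broken adaptive ridge regression always converges, but cannot be computed in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The broken adaptive ridge (BAR) estimator is the limit of a sequence of reweighted ridge regressions. It was proposed as a tractable substitute for $L_0$-penalized regression, which is NP-hard. We show that the limit exists for every design and every response, and that computing it is EXPTIME-hard. Hence, without any complexity assumption, no polynomial-time algorithm can even decide whether BAR deletes a variable. This holds for almost orthogonal designs on which best subset selection is trivial. The iteration itself can need a number of steps that is doubly exponential in the number of covariates. The proof shows that gradient flows of cubic polynomials can carry out any exponential-time computation, and that BAR can follow such flows to doubly exponential accuracy. Lastly, we show that for almost all data BAR retains two nearly collinear covariates only if both coefficients are very large.

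**Keywords:** Computational complexity; Gradient flow; Grouping effect; Iteratively reweighted least squares; $L_0$-penalized regression

## 1. Introduction

Best subset selection is the benchmark for variable selection in linear regression, but it is NP-hard [19], as is global minimization with bridge penalties [5]. A common response is to define an estimator as the limit of a simple iteration with a prescribed starting point. Each step is cheap and no global optimum is sought, so the estimator is regarded as tractable.

The broken adaptive ridge (BAR) estimator is a leading example. It starts from a ridge estimator and repeatedly refits a ridge regression, penalizing each coefficient by the inverse square of its previous value [10, 17]. The same iteration is the EM algorithm for the normal–Jeffreys prior [9] and a case of regularized FOCUSS [12, 20]. Dai, Chen, Sun, Liu and Li [7] proved that its limit exists with probability tending to one, and has the oracle property, when the design is well conditioned and the signals are strong. They presented BAR as a scalable version of $L_0$ regression that inherits the grouping effect of ridge regression. They left open whether the limit exists for a general design, and recent work still assumes convergence [6].

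The purpose of this paper is to determine whether BAR exists in general and whether it is easier than the problem it replaces. It always exists. Our main result is that computing it is EXPTIME-hard. Best subset selection would be solvable in polynomial time if P = NP, whereas BAR is not solvable in polynomial time in any case. The lower bound applies to every algorithm that returns the BAR estimator, whether or not it runs the iteration. We also show that the grouping inequality of [7] does not mean that correlated covariates are selected together.

The closest earlier results concern other algorithms. The Lasso path can have exponentially many pieces [18], although each of its points can be computed in polynomial time. Predicting the behavior of the Lemke–Howson algorithm [11], the simplex method [8] or online gradient descent [4] is PSPACE-hard, which implies intractability only if P ≠ PSPACE. We know of no earlier unconditional result of this kind for a regression estimator.

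The main obstacle is that the BAR objective has at most one local minimum in each orthant. We therefore run the computation along an exact but unstable trajectory. The starting point is the known simulation of Turing machines by polynomial differential equations [2, 3, 13, 15]. We embed such an equation exactly in the gradient flow of a cubic polynomial, in a dimension that is only logarithmic in the simulated time. The idea of designing a metric in order to embed a prescribed flow appears in Tao [22]. We then make BAR generate, by repeated squaring, the precision needed to follow this flow.

Section 2 reviews the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Broken adaptive ridge estimator

Let $y\in\mathbb R^n$ and $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$, and let $\lambda,\xi>0$. Define

$$g(\tilde\beta)=\arg\min_\beta\Big\{\|y-X\beta\|^2+\lambda\sum_{j=1}^p\beta_j^2/\tilde\beta_j^2\Big\}=\Gamma(\Gamma X^\top X\Gamma+\lambda I)^{-1}\Gamma X^\top y,\tag{1}$$

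where $\Gamma=\operatorname{diag}(\tilde\beta)$, and $\beta_j$ is constrained to be zero if $\tilde\beta_j=0$. The map $g$ is real analytic on $\mathbb R^p$. The BAR estimator $\hat\beta^*$ is given by

$$\hat\beta^{(0)}=(X^\top X+\xi I)^{-1}X^\top y,\qquad \hat\beta^{(k+1)}=g(\hat\beta^{(k)}),\qquad \hat\beta^*=\lim_{k\to\infty}\hat\beta^{(k)}.$$

Note that $\hat\beta^{(0)}=g(\sqrt{\lambda/\xi}\,\mathbf 1)$, where $\mathbf 1$ is the vector of ones.

**Remark 1.** [Fixed points] The normal equations of (1) are

$$\lambda g_j(\beta)=\beta_j^2\,x_j^\top\{y-Xg(\beta)\}.\tag{2}$$

A fixed point with support $S$ therefore satisfies

$$\beta_j\,x_j^\top(y-X_S\beta_S)=\lambda\qquad(j\in S).\tag{3}$$

These are the stationarity equations, in the variables $\beta_S$, of

$$F_S(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\sum_{j\in S}\ln|\beta_j|.$$

We write $F$ when $S=\{1,\dots,p\}$.

**Remark 2.** [Orthogonal case] If $X^\top X=I$, the coordinates decouple and BAR has a closed form [7, 10]. For $\lambda=1$, the selection threshold is a least squares coefficient of absolute value 2. When that coefficient equals 2, the coordinate contributes $\phi(\beta_j-1)$ to $F$, up to a constant, where

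$$\phi(t)=\ln(1+t)-t+t^2/2=t^3/3+O(t^4),\qquad \phi'(t)=t^2/(1+t).$$

Our hard instances are small perturbations of this case.

## 3. Properties of BAR for a general design

### 3.1. Existence

**Theorem 1.** *For every $X$, $y$ and $\lambda>0$, the map $g$ has at most $3^p$ fixed points, and its iterates converge to one of them from every initial value. In particular, the BAR estimator always exists.*

No condition on the rank of $X$ or on $p/n$ is needed.

### 3.2. Grouping effect

Theorem 2 of [7] bounds $|1/\hat\beta_i^*-1/\hat\beta_j^*|$ when the standardized columns $x_i$ and $x_j$ are highly correlated and both are selected. Such bounds are cited as an advantage of BAR under collinearity [6, 21]. The next theorem restricts when both columns can be selected.

**Theorem 2.** *Let $\beta$ be the limit of the iteration and $S$ its support.*

*(i) If $X^\top y$ has no zero entry, then for Lebesgue almost every initial value,*

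$$X_S^\top X_S\succeq\lambda\operatorname{diag}(\beta_j^{-2}:j\in S).\tag{4}$$

*(ii) With the ridge initial value, for Lebesgue almost every $(X,y)$, inequality (4) is strict and the convergence is geometric.*

Let $\rho_{ij}$ be the cosine of the angle between $x_i$ and $x_j$. Applying (4) to the coefficients of the residual of $x_j$ on $x_i$ gives

$$\beta_j^2\|x_j\|^2\ge\frac{\lambda}{1-\rho_{ij}^2}\qquad(i,j\in S,\ i\ne j).$$

Thus, as $\rho_{ij}\to1$, either BAR deletes one of the two covariates or both standardized coefficients diverge.

### 3.3. Computational complexity

EXPTIME is the class of decision problems solvable in time $2^{\operatorname{poly}(N)}$ on inputs of $N$ bits. Data are rational numbers written in binary. Consider the following conditions.

- (H1) All eigenvalues of $X^\top X$ lie in $[1,\,1+1/(50p)]$.
- (H2) All ordinary least squares coefficients lie in $[1.9,\,2.1]$.
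- (H3) Each component of $\hat\beta^*$ is zero or lies in $(1/2,\,3/2)$.

**Theorem 3** (Intractability). *Let $\lambda=\xi=1$. Deciding from $(X,y)$ whether $\hat\beta^*$ has a zero component is EXPTIME-hard under polynomial-time many-one reductions, even for data satisfying (H1)–(H3).*

*Consequently, there is a constant $c>0$ such that no deterministic algorithm with running time $O(2^{N^c})$ finds the support of $\hat\beta^*$, or approximates $\hat\beta^*$ within $1/4$ in the maximum norm, on all such data.*

Under (H1) and (H2), deleting $k$ variables raises the residual sum of squares by at least $3.6k$. Best subset selection with penalty 1 per variable therefore simply returns the full model. Also, multiplying $(X,y)$ by $\sqrt n$ and $(\lambda,\xi)$ by $n$ leaves the iterates unchanged. After this rescaling, the designs satisfy the eigenvalue condition (C2) of [7] with a constant close to 1.

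The iteration that defines BAR can be far slower than a search of all $2^p$ subsets.

**Theorem 4.** *There is a constant $C$ such that, for infinitely many $p$, some data with $O(\ln p)$-bit entries satisfy (H1)–(H3) and, with $\lambda=\xi=1$,*

$$\|\hat\beta^{(k)}-\hat\beta^*\|_\infty\ge1/2\qquad\text{for all }k\le2^{2^{p/4-C}}.$$

**Remark 3.** [Cubic gradient flows] Lemma 3 in the Appendix shows that predicting the gradient flow of a cubic polynomial is EXPTIME-hard, even when the trajectory stays on the unit sphere. In contrast, a local minimum of a cubic can be found by semidefinite programming [1].

## 4. Discussion

BAR is always well defined, but it does not remove the worst-case intractability of $L_0$ regression. The difficulty lies in determining which fixed point the ridge initial value leads to. It follows that no polynomial-time method for solving (3), coordinatewise or otherwise, can agree with the BAR estimator on all data.

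Theorems 3 and 4 are worst-case statements, as is the NP-hardness of best subset selection. Their instances are finely tuned and have all coefficients near the selection threshold, so they do not conflict with the oracle property of [7]. We have not shown that a polynomial number of iterations suffices with high probability for noisy responses, because Theorem 2(ii) gives no bound on the constants. Nor have we proved a matching upper bound. We do not know whether the problem in Theorem 3 is decidable.

## Appendix A. Proofs of the theorems

Fix an EXPTIME-complete language that a one-tape Turing machine decides in $O(2^m)$ steps on words of length $m$. Such a language exists by padding. For a given word, put $\iota=-1$ if it is accepted and $\iota=1$ if it is rejected.

To *construct* an object means to compute it from the word in time polynomial in $m$, with rational entries. A *Euclidean space* is $\mathbb R^d$ with a rational inner product, and gradients refer to that inner product. The constants $c,C>0$, and those in $O(\cdot)$, do not depend on the word or on the dimension. We need five lemmas.

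**Lemma 1.** *If $\beta$ is a local minimizer of $F$ and $\beta'$ is another stationary point in the same open orthant, then $F(\beta')>F(\beta)$.*

**Proof.** Let $f(t)=F\{\beta+t(\beta'-\beta)\}$. Then $f'(0)=f'(1)=0$ and $f''(0)\ge0$. The fourth derivative of the logarithm is negative, so $f''$ is strictly concave. Hence $f'$ first increases and then decreases, and so $f'>0$ on $(0,1)$. ∎

The next lemma is a version of the simulations in [2, 3, 13]. We prove the form that we need. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 2.** *There are constants $\nu,D\ge1$ for which one can construct a power of two $N$, exceeding any prescribed constant, and a vector field $v$ on $\mathbb T^\nu$ with the following properties.*

*(a) The components of $v$ are trigonometric polynomials of degree at most $D$ in each variable, with Fourier coefficients at most $N^{-1/4}$ in modulus.*

*(b) The solution of $u'=v(u)$, $u(0)=0$, satisfies $|\sin u_1(\tau)-\iota|\le0.1$ for all $\tau\ge N$.*

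**Proof.** Encode a configuration of the machine as a point of $\mathbb R^3$, as in [15]. The first coordinate is an integer naming the state, with $-1$ for acceptance and $1$ for rejection. The other two are the halves of the tape, written as fractions in an even base using only even digits, with 0 for a blank. The state and the two leading digits determine one of finitely many disjoint closed boxes. On the $i$th box, the step map $f$ is a rational affine map $f_i$. On the halting boxes, let $f_i$ be the corresponding constant $(\pm1,0,0)$.

Enlarge the boxes slightly, keeping them disjoint and rational. Let $H_t(x)=\{1+\tanh(Ktx)\}/2$. Let $\chi_i(t,A)$ be the product, over the six faces of the $i$th enlarged box, of $H_t$ evaluated at the signed distance from $A$ to the plane of the face, taken positive on the inner side. Put $\tilde f_t=\sum_i\chi_if_i$. If $t\ge1$ and $A$ is within a small constant distance of a configuration $A^*$, then

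$$\|\tilde f_t(A)-f(A^*)\|\le C\|A-A^*\|+Ce^{-cK}.\tag{A.1}$$

The first term on the right is absent if $A^*$ is halting.

Let $A^0,A^1,\dots$ be the successive configurations, and solve

$$\begin{aligned}\dot A&=KH_t(\sin t-\tfrac12)\{H_t(4-t)A^0+H_t(t-4)B-A\},\\ \dot B&=KH_t(-\sin t-\tfrac12)\{\tilde f_t(A)-B\},\end{aligned}$$

with $A(0)=B(0)=0$. The solution is bounded by a constant. For $t\le1/K$ this follows from Gronwall's inequality. Afterwards $\tilde f_t$ is uniformly bounded, and each variable moves towards a bounded target.

The first half-period gives $A(\pi)=A^0+O(e^{-cK})$. In each later half-period, one variable moves by $O(e^{-cK})$, while the other relaxes to its target at rate at least $K/2$ for at least one unit of time. By (A.1), the errors $e_j=\|A\{(2j+1)\pi\}-A^j\|$ satisfy $e_{j+1}\le Ce_j+Ce^{-cK}$.

Take $K$ to be a large multiple of $2^m$. The errors then stay small until the machine halts, and are $O(e^{-cK})$ from then on. Thus $A(t)$ is close to $(\iota,0,0)$ for all $t\ge C2^m$.

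Adjoin $t$, $\sin t$, $\cos t-1$ and the finitely many hyperbolic tangents as variables. This gives a polynomial system $\dot Y=Q(Y)$, $Y(0)=0$, of fixed dimension $\nu$ and fixed degree $D'$. Its coefficients have $O(m)$ bits, $Y_1=A_1$, and $\|Y(t)\|\le C(1+t)$.

Substitute $Y_j=\tan(u_j/2)$ and multiply the resulting vector field by $\prod_j\cos^{2D'}(u_j/2)$. This yields a trigonometric polynomial field with the same orbit, and $t=C2^m$ corresponds to a new time of at most $2^{O(m)}$. Moreover $\sin u_1=2Y_1/(1+Y_1^2)$. Finally, divide the field by $\sqrt N$, where $N=2^{O(m)}$ is a sufficiently large power of four. ∎

**Lemma 3.** *One can construct a Euclidean space $\mathcal Z$, a cubic polynomial $P$, a linear form $\ell_0$ and a point $\zeta(0)$ such that the solution of $\dot\zeta=-\nabla P(\zeta)$ satisfies*

*(a) $\|\zeta(t)\|=1$ and $|\ell_0\{\zeta(t)\}|\le1$ for all $t\ge0$;*

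*(b) $|\ell_0\{\zeta(t)\}-\iota|\le0.1$ for all $t\ge2$.*

**Proof.** On the torus with coordinates $\vartheta=(\theta,u)\in\mathbb T^{1+\nu}$, consider the field

$$V=\cos\theta\,\big(1,Nv(u)\big).$$

Its trajectory from 0 has $\theta(t)\ge1$ for $t\ge2$. The $u$-component is the solution in Lemma 2 at time $\tau=N\theta(t)$. We embed this flow in three steps.

*The embedding.* Let $e_0,\dots,e_\nu$ be the standard basis of $\mathbb Z^{1+\nu}$, and put $R=3D+1$. Let $\Omega$ be the union of the translates of $\{-R,\dots,R\}^{1+\nu}$ centered at 0 and at $\pm2^le_0$, $0\le l\le\log_2N$. Then $|\Omega|=O(\ln N)$. Define

$$\mathcal Z=\{(z_a)_{a\in\Omega\setminus\{0\}}:z_a\in\mathbb C,\ z_{-a}=\bar z_a\},\qquad \Phi_a(\vartheta)=e^{ia\cdot\vartheta}.$$

Real and imaginary parts serve as real coordinates on $\mathcal Z$.

*The inner product.* The quadratic form $W_0(z)=\sum_az_az_{-a}$ is constant on the image of $\Phi$. By the symmetry of $\Omega$, it induces the metric $\omega_0\,d\theta^2+\omega_1\|du\|^2$, where $\omega_0=\sum_aa_0^2$ and $\omega_1=\sum_aa_1^2=O(\ln N)$.

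For $k_1+k_2=k\in\mathbb Z^\nu$, the form $B_j(k_1,k_2)=z_{(j,k_1)}z_{(-j,k_2)}$ equals $e^{ik\cdot u}$ on the image of $\Phi$. It induces the tensor

$$e^{ik\cdot u}(j\,d\theta+k_1\cdot du)(j\,d\theta-k_2\cdot du).$$

Hence the two forms

$$B_N(k,0)+B_N(0,k)-B_1(k,0)-B_1(0,k),\qquad B_N(k_1,k_2)-B_N(k_2,k_1)$$

vanish on the image of $\Phi$, and induce respectively

$$2(N^2-1)e^{ik\cdot u}d\theta^2,\qquad 2Ne^{ik\cdot u}\{(k_1-k_2)\cdot du\}\,d\theta.$$

In the second form, subtracting the case $(k,0)$ from the case $(k+e_j,-e_j)$ gives $4Ne^{ik\cdot u}du_j\,d\theta$.

Combine these forms according to the Fourier coefficients of $v$ and $\|v\|^2$, and take the real part. We obtain a form $W_1$, vanishing on the image of $\Phi$, such that $W=W_0+W_1$ induces the metric

$$\omega_0\,d\theta^2+\omega_1\|du-Nv(u)\,d\theta\|^2.\tag{A.2}$$

The form $W_1$ has $O(1)$ coefficients, each $O(N^{-1/4}\ln N)$. So $W$ is positive definite for large $N$. In the metric (A.2), $V$ is the gradient of $\omega_0\sin\theta$.

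*The cubic.* Write $W(z)=\sum W_{ab}z_az_b$ with $W_{ab}=W_{ba}$, and let a dot denote differentiation along $V$. We need a cubic $P$ with

$$\partial_aP(\Phi)=-\sum_bW_{ab}\dot\Phi_b=:\sum_qf_{a,q}\,e^{i(q-a)\cdot\vartheta}\qquad(a\in\Omega\setminus\{0\}).\tag{A.3}$$

Only $\|q\|_\infty\le3D$ occurs, since $W_{ab}\ne0$ implies $\|a+b\|_\infty\le2D$. Multiplying the right side by $d\Phi_a$ and summing over $a$ gives the exact form $-d(\omega_0\sin\theta)$. Comparing Fourier coefficients, we find that

$$\sum_af_{a,q}\,a\ \text{ is a scalar multiple of }q.\tag{A.4}$$

Put $z_0=1$, and consider the monomials $z_az_bz_c$ with $a,b,c\in\Omega$ and $a+b+c=q$. The derivative of such a monomial with respect to $z_{a'}$, evaluated at $\Phi$, is $e^{i(q-a')\cdot\vartheta}$ times the multiplicity of $a'$ in $(a,b,c)$. So (A.3) is solvable if, for each $q$, the vector $(f_{a,q})_a$ is in the span of these multiplicity vectors.

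By duality, it suffices to show that $\sum_af_{a,q}\psi(a)=0$ for every $\psi:\Omega\to\mathbb C$ such that $\psi(0)=0$ and

$$\psi(a)+\psi(b)+\psi(c)=0\quad\text{whenever }a+b+c=q.$$

The triples $(q,0,0)$ and $(a,-a,q)$ show that $\psi(q)=0$ and that $\psi$ is odd. The triples $(a+e_j,-a,q-e_j)$ and $(e_j,0,q-e_j)$ give

$$\psi(a+e_j)=\psi(a)+\psi(e_j)\qquad(a,\ a+e_j\in\Omega).$$

Hence there is a linear function $\psi_0$ such that $\psi-\psi_0$ is constant on each of the cubes forming $\Omega$, and zero on the central cube. In particular $\psi_0(q)=0$.

The triple $(2^le_0+q,\ 2^le_0,\ -2^{l+1}e_0)$ shows that the constant doubles from each cube to the next. Since $e_0$ lies in the central cube, all the constants vanish. Thus $\psi=\psi_0$, and (A.4) gives the required identity.

The linear systems have polynomial size, so $P$ can be constructed. Its real part on $\mathcal Z$ satisfies $\nabla P(\Phi)=-\dot\Phi$ in the inner product $W$. Divide both $W$ and $P$ by $|\Omega|-1$, so that $\|\Phi\|=1$. Then take $\zeta(0)=\Phi(0)$ and $\ell_0(z)=\operatorname{Im}z_{e_1}$. ∎

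The next lemma converts the answer $\iota$ into the fate of the trajectory, which is either trapped near a local minimum or falls below it.

**Lemma 4.** *One can construct a cubic $\Psi$ on $\mathcal Z\oplus\mathbb R^2$, vectors $Z_0,e$ of norm at most 2, a number $\mu\in(0,1)$ and a compact convex set $\mathcal B$ in the unit ball such that*

$$|\Psi|\le1\ \text{ on }\mathcal B,\qquad \min_{\partial\mathcal B}\Psi\ge\min_{\mathcal B}\Psi+\mu^{17},\tag{A.5}$$

*and the following holds. Let $0<\sigma\le\exp(-\mu^{-5})$ and $\eta=\sigma^{3/2}$. Let $Z(t)$, $t\ge0$, be a continuous, piecewise smooth curve with $\|Z(0)-Z_0-\sigma e\|\le\eta$. Suppose that $\|\dot Z+\nabla\Psi(Z)\|\le\eta$ until $Z$ first leaves the ball of radius 3.*

*(a) If $\iota=1$, then $\|Z(t)\|\le2$ for all $t$.*

*(b) If $\iota=-1$, there is a time $t^*\ge1$ such that $\|Z\|\le2$ on $[0,t^*]$ and $\Psi\{Z(t^*)\}\le-3$.*

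**Proof.** Put $\ell=2+\ell_0$. Let $L\ge10$ bound $\ell$, $P$ and their first two derivatives on $\{\|z\|\le2\}$, and put $\mu=10^{-4}L^{-2}$. For $Z=(z,b,w)$, define

$$\Psi=\mu^4P(z)+\frac b{200}\Big(\|z\|^2-1+\frac{b^2}{3\mu^2}\Big)-\frac{\ell(z)b^2}2+\Big(\frac{2b}\mu-1\Big)w^2-\frac{w^3}{3\mu^6}.$$

Take $Z_0=(\zeta(0),0,0)$ and $e=(0,1,1)$. Up to errors of size $\eta$,

$$\begin{aligned}\dot z&=-\mu^4\nabla P(z)-bz/100+b^2\nabla\ell/2,\\ \dot b&=\ell(z)b+(1-\|z\|^2-b^2/\mu^2)/200-2w^2/\mu,\\ \dot w&=2(1-2b/\mu)w+\mu^{-6}w^2.\end{aligned}$$

The variables $b$ and $w$ race, with eventual growth rates about $2+\iota$ and 2.

*The trap.* If $\mu^3\le b\le2\mu$ and $\|z\|\le2$, then

$$\dot z=-(b/100)(z+z'),\qquad\|z'\|\le0.1/L.\tag{A.6}$$

Let $\mathcal B=\{\|z\|\le0.2,\ 0.9\mu\le b\le2\mu,\ |w|\le\mu^6\}$. By (A.6) and the equations for $b$ and $w$, the field $-\nabla\Psi$ has inward normal component at least $\mu^7$ on every face. So $Z$ cannot leave $\mathcal B$.

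On $\mathcal B$ we have $|\Psi|\le1$ and $\|\nabla^2\Psi\|\le1/\mu$. An inward step of length $\mu^9$ from any boundary point therefore lowers $\Psi$ by at least $\mu^{17}$. This proves (A.5).

*Estimates near the exact trajectory.* Put

$$\Delta=z-\zeta(\mu^4t),\qquad Y=\|\Delta\|+|b|,\qquad \ell_t=\ell\{\zeta(\mu^4t)\},\qquad T=2\mu^{-4}.$$

Then $1\le\ell_t\le3$ always, and $|\ell_t-2-\iota|\le0.1$ for $t\ge T$. While $Y\le2\mu^3$,

$$\begin{gathered}\tfrac d{dt}\|\Delta\|\le0.02Y+\eta,\qquad |\dot b-\ell_tb|\le0.02Y+2w^2/\mu+\eta,\\ |\dot w-2w-\mu^{-6}w^2|\le0.01|w|+\eta.\end{gathered}\tag{A.7}$$

*Part (a).* We claim that, until $b$ first reaches $\mu^3$,

$$\|\Delta\|\le b,\qquad b\ge\tfrac12\sigma e^{2.8(t-T)_+},\qquad |w|\le2\sigma e^{2.1t}.\tag{A.8}$$

While these bounds hold, $t\le T+\ln(2/\sigma)/2.8$. Hence $|w|\le\sigma^{0.2}$ and $|w|\le4e^{2.8T}b$, which give $2w^2/\mu+\eta\le0.01b$. By (A.7),

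$$\dot b\ge(\ell_t-0.05)b,\qquad \tfrac d{dt}\|\Delta\|\le0.05b,\qquad \tfrac d{dt}|w|\le2.05|w|+\eta.$$

These inequalities preserve (A.8). So $b$ reaches $\mu^3$, and at that time $\|z\|\le1+\mu^3$, $\ell(z)\ge2.8$ and $|w|\le\sigma^{0.2}$.

For the next $10^3\mu^{-3}$ units of time, the bounds

$$\mu^3\le b\le2\mu,\qquad\|z\|\le1+\mu^3,\qquad\ell(z)\ge1.9,\qquad|w|\le\sigma^{0.1}$$

are preserved together. Indeed, under them $\dot b>0$ at $b=\mu^3$ and $\dot b<0$ at $b=2\mu$. The two bounds on $z$ follow from (A.6), and we still have $\frac d{dt}|w|\le2.05|w|+\eta$.

By (A.6), $\|z\|$ falls below 0.2 in the first half of this period and stays there. From then on, $\dot b\ge5\cdot10^{-4}$ whenever $b\le0.9\mu$. Thus $Z$ enters $\mathcal B$, which proves (a).

*Part (b).* By (A.7), $Y+|w|\le3\sigma e^{4t}\le\sigma^{0.9}$ on $[0,T]$. While $Y\le2\mu^3$, we also have

$$\dot w\ge1.9w+\mu^{-6}w^2,\qquad w\ge\tfrac12\sigma e^{1.9t}.$$

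For $t\ge T$, (A.7) gives $\dot Y\le1.15Y+2w^2/\mu+2\eta$, and therefore

$$\tfrac d{dt}(Y-\mu^4w)\le1.15(Y-\mu^4w).$$

As long as $w\le1$, it follows that

$$Y\le\mu^4+\sigma^{0.9}(2/\sigma)^{1.15/1.9}\le2\mu^4.$$

So $w$ reaches 1 while $Y\le2\mu^4$. At that time $\Psi\le-3$. ∎

**Lemma 5.** *Given a rational homogeneous cubic $\tilde\Psi$ on a Euclidean space, one can compute in polynomial time a rational linear isometry $\mathcal A$ into a standard space $\mathbb R^{p_0}$, and a rational $\gamma\in(0,1]$, such that $\frac13\sum_j(\mathcal Av)_j^3=\gamma\tilde\Psi(v)$.*

**Proof.** Applying the identity

$$24abc=(a+b+c)^3+(a-b-c)^3+(b-a-c)^3+(c-a-b)^3$$

to each monomial gives $3\tilde\Psi=\sum_jL_j^3$ with rational linear forms $L_j$. Choose an integer $\Lambda\ge1$ for which $(\Lambda^2\|v\|^2-\sum_jL_j^2)/2$ is positive definite.

Write this form as a sum of squares of rational linear forms $L_i'$. To do so, diagonalize it over $\mathbb Q$, write each coefficient $a/b$ as $ab/b^2$, and expand $ab$ in binary. Each power of two is a sum of one or two squares.

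The forms $L_j/\Lambda$, $L_i'/\Lambda$ and $-L_i'/\Lambda$ are the coordinates of $\mathcal A$, and $\gamma=\Lambda^{-3}$. ∎

**Proof of Theorem 1.** Fix $S$ and consider the complex solutions of (3). Multiplying the $j$th equation by $\bar\beta_j/\beta_j$ and summing gives

$$\|X_S\beta_S\|^2\le\|y\|\,\|X_S\beta_S\|+\lambda|S|.$$

So $X_S\beta_S$ is bounded on this algebraic set. By Chevalley's theorem, the image of a complex algebraic set under a polynomial function is finite or cofinite in $\mathbb C$. Hence $X_S\beta_S$ takes finitely many values, and each determines $\beta_S$ through (3). By Bézout's inequality there are at most $2^{|S|}$ solutions. Summing over $S$ gives $3^p$.

Now let $\beta^{(k)}$ be any sequence of iterates. Comparison with zero in (1) gives $\|y-Xg(\beta)\|\le\|y\|$. So (2) yields $|g_j(\beta)|\le\kappa\beta_j^2$ for some $\kappa>0$. Let $S$ consist of the indices with $|\beta_j^{(k)}|\ge1/\kappa$ for all $k$. The other coordinates tend to zero doubly exponentially.

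Compare the minimizer in (1) with $(\beta_S^{(k)},0)$. Strong convexity and the inequality $\ln t^2\le t^2-1$ give

$$F_S(\beta^{(k+1)})+\frac\lambda2\sum_{j\in S}\Big(\frac{\beta_j^{(k+1)}}{\beta_j^{(k)}}-1\Big)^2\le F_S(\beta^{(k)})+C'\|\beta_{S^c}^{(k)}\|,\tag{A.9}$$

where $C'$ does not depend on $k$. The last term is summable, so $F_S(\beta^{(k)})$ is bounded above. Each of its terms is bounded below, and hence the iterates are bounded.

Summing (A.9) now shows that $\beta^{(k+1)}-\beta^{(k)}\to0$. The cluster points therefore form a connected set of fixed points of $g$. This set is finite, so it is a single point. ∎

**Proof of Theorem 2.** At a fixed point $\beta$ with support $S$, put $D_S=\operatorname{diag}(\beta_j^{-2}:j\in S)$. The Jacobian of $g$ is zero outside the $S\times S$ block, which equals

$$2\lambda(X_S^\top X_S+\lambda D_S)^{-1}D_S.$$

It is diagonalizable with nonnegative eigenvalues. These are all at most 1 if and only if (4) holds.

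For (i) we use the saddle avoidance argument of [16]. Suppose that (4) fails. In eigenvector coordinates, split each vector into its part along eigenvalues greater than 1 and the rest. If the first part dominates in the difference of two points near $\beta$, then after one iteration it still dominates and has grown by a fixed factor. So the points whose orbits remain near $\beta$ lie on a Lipschitz graph of lower dimension, which is a null set.

Off the coordinate hyperplanes, the Jacobian determinant of $g$ is a nonzero multiple of $\prod_jg_j$. By (2), $g_j(\beta)\sim\beta_j^2x_j^\top y/\lambda$ near zero. This analytic determinant is therefore nonzero almost everywhere, and preimages of null sets under $g$ are null. Theorem 1 now gives (i).

For (ii), let $d$ have nonzero entries. After rescaling the coefficients, BAR on the design $X\operatorname{diag}(d)$ is the iteration on $X$ started from $\sqrt{\lambda/\xi}\,d$. Inequality (4) is invariant under this rescaling. By (i) and Fubini's theorem, it holds for almost every $(X,y)$.

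Inequality (4) forces $X_S$ to have full column rank. For each such $S$, Sard's theorem shows that, for almost every $y$, the vector $X_S^\top y$ is a regular value of

$$\beta_S\mapsto X_S^\top X_S\beta_S+\lambda(1/\beta_j)_{j\in S}.$$

Then $X_S^\top X_S-\lambda D_S$ is nonsingular, so (4) is strict. The Jacobian of $g$ at the limit has spectral radius below 1, and the convergence is geometric. ∎

**Proof of Theorem 3.** We construct data for which BAR deletes a variable if and only if $\iota=-1$.

*Step 1: The data.* Take $\Psi,Z_0,e,\mu,\mathcal B$ from Lemma 4. Apply Lemma 5 to the homogeneous cubic

$$(v,s,s')\mapsto s^3\Psi\{Z_0+(v+s'e)/s\},$$

with the squared norm $\|v\|^2+s^2+s'^2$. We get an isometry $A$ into $\mathbb R^{p_0}$ and orthonormal vectors $a,a'$ orthogonal to its range, such that

$$\tfrac13\sum_j(Av+sa+s'a')_j^3=\gamma s^3\Psi\{Z_0+(v+s'e)/s\}.\tag{A.10}$$

Let $p=p_0+4M$, with $M$ chosen below, and write $\beta=\mathbf1+\alpha$. The first $p_0$ coordinates of $\alpha$ form the *main block* $\alpha_\circ$. The others form two chains of $M$ pairs, written

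$$(s_i+d_i,\ s_i-d_i),\qquad(s_i'+d_i',\ s_i'-d_i')\qquad(1\le i\le M).$$

Let $\Pi$ be the orthogonal projection onto the range of $A$ in the main block.

Put $\delta=\delta_0/p$, where $\delta_0$ is a small rational constant. Let $J$ be a large constant multiple of 100, and set

$$r_0=\delta^J,\qquad r_i=r_{i-1}^2/\delta^3,\qquad r=r_M,\qquad\rho=r_0^{1.01},\qquad\rho'=r_0^{1.5}.$$

The numbers $r_1,\dots,r_M$ are used only in the analysis. Define

$$q_\rho(s,d)=(d_1-\rho)^2+\sum_{i=1}^Ms_i^2+\sum_{i=1}^{M-1}(d_{i+1}-s_i)^2,$$

$$q(\alpha)=\|\alpha_\circ-\Pi\alpha+s_Ma+s_M'a'\|^2+q_\rho(s,d)+q_{\rho'}(s',d').$$

Since $q$ is a sum of squares of rational affine forms, we can write down $(X,y)$ with

$$\|y-X\beta\|^2=\|\beta-2\cdot\mathbf1\|^2+\delta^2q(\alpha).$$

Regard $F$ as a function of $\alpha$. For $\alpha>-\mathbf1$, up to a constant,

$$F(\alpha)=\tfrac12\delta^2q(\alpha)+\sum_j\phi(\alpha_j).$$

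We have $r\le2^{-2^M}$. So we can choose $M$ polynomial in $m$ such that $r^{-0.001}$ exceeds $1/\gamma$, $\exp(\mu^{-5})$, $\delta^{-10}$, $\ln(1/r)$, and bounds for the first two derivatives of $\Psi$ on the ball of radius 4. The construction takes polynomial time.

Write $\nabla(\delta^2q/2)=E\alpha-f$, so that $X^\top X=I+E$. The kernel of $E$ is the range of $\Pi$. Its orthogonal complement is the orthogonal sum of the following subspaces:

- $H_0$, spanned by the directions $d_1,d_1'$;
- $H_i$ for $1\le i<M$, spanned by the directions $s_i,s_i',d_{i+1},d_{i+1}'$;
- $H_M$, spanned by the directions $s_M,s_M'$ and the part of the main block orthogonal to the range of $A$.

Each $H_i$ is invariant under $E$, with eigenvalues in $[c\delta^2,C\delta^2]$. Also $f\in H_0$ and $\|f\|\le C\delta^2\rho$. For small $\delta_0$ this gives (H1). It also gives (H2), because the least squares solution satisfies $(I+E)\alpha=\mathbf1+f$.

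The ridge initial value is $g(\mathbf1)$, so we may start the iteration at $\alpha=0$. One step $\alpha\mapsto\alpha^+$ is given exactly by

$$(2I+E)\alpha^+=2\alpha+f+R,\qquad R_j=-\phi'(\alpha_j)+\{1-(1+\alpha_j)^{-2}\}(\alpha_j^+-\alpha_j).\tag{A.11}$$

*Step 2: An invariant region.* Let $\alpha_{[i]}$ be the component of $\alpha$ in $H_i$. Suppose that

$$\|\alpha_{[i]}\|\le r_i\quad(0\le i\le M),\qquad\|\Pi\alpha\|\le r.\tag{A.12}$$

Let $\omega$ be the largest of 1, $\|\Pi\alpha^+\|/r$ and the ratios $\|\alpha^+_{[i]}\|/r_i$. We have $|R_j|\le C|\alpha_j|(|\alpha_j|+|\alpha_j^+|)$. The $i$th pairs involve only $H_{i-1}$ and $H_i$, and the main block involves only $H_M$ and the kernel of $E$. Hence

$$\|(f+R)_{[i]}\|\le C\omega\delta^3r_i,\qquad\|\Pi R\|\le C\omega r^2.$$

By (A.11),

$$\frac{\|\alpha^+_{[i]}\|}{r_i}\le\frac{2+C\omega\delta^3}{2+c\delta^2},\qquad\frac{\|\Pi\alpha^+\|}r\le1+C\omega r.$$

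Thus $\omega\le2$, and then

$$\|\alpha^+_{[i]}\|\le r_i,\qquad\|\Pi(\alpha^+-\alpha)\|\le Cr^2.\tag{A.13}$$

So (A.12) persists as long as $\|\Pi\alpha\|\le r$.

*Step 3: The chains square their inputs.* Let $\phi'$ act coordinatewise. By the same estimates, the map $\alpha\mapsto E^{-1}\{f-(I-\Pi)\phi'(\alpha)\}$ preserves the part of region (A.12) on which $\Pi\alpha=0$. By Brouwer's theorem it has a fixed point $\bar\alpha$ there. At $\bar\alpha$, the function $F$ is stationary along every $H_i$.

For the first chain, stationarity gives $\delta^2(d_1-\rho)=O(r_0^2)$ and

$$\begin{aligned}\delta^2s_i&=-2d_i^2\{1+O(r_0)\}+O(r_i^2)&&(1\le i\le M),\\ \delta^2(d_{i+1}-s_i)&=O(r_i^2)&&(1\le i<M).\end{aligned}$$

The second chain satisfies the same equations with $\rho'$ in place of $\rho$.

If $|d_i|\ge r_{i-1}^{1.6}$, the terms $O(r_i^2)$ are negligible. Then $s_i$, and also $d_{i+1}$ when $i<M$, lie in $[-3d_i^2/\delta^2,\ -d_i^2/\delta^2]$. By induction, uniformly in $i$,

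$$2^{-i}\ln|s_i|=\ln\rho+O(|\ln\delta|),\qquad 2^{-i}\ln r_i=\ln r_0+O(|\ln\delta|),$$

and the first relation also holds for $d_{i+1}$. For large $J$ these relations imply $|d_{i+1}|\ge r_i^{1.6}$ in both chains, which closes the induction.

Put $\epsilon=-s_M$, $\epsilon'=-s_M'$ and $\sigma=\epsilon'/\epsilon$, all evaluated at $\bar\alpha$. For large $J$,

$$r^{1.011}\le\epsilon\le r^{1.009},\qquad r^{0.5}\le\sigma\le r^{0.48}.\tag{A.14}$$

Stationarity in the main block gives

$$\bar\alpha_\circ=\epsilon a+\epsilon'a'+O(r^2/\delta^2).\tag{A.15}$$

*Step 4: BAR follows the gradient flow of $\Psi$.* Write each iterate as

$$\alpha=\bar\alpha+h+\epsilon A(Z-Z_0-\sigma e),\qquad\Pi h=0.\tag{A.16}$$

Subtract the equation for $\bar\alpha$ from (A.11), and project onto the sum of the $H_i$. Under (A.12), all coordinates are $O(r_0)$ and the main block has norm $O(r)$. Therefore

$$(2+c\delta^2)\|h^+\|\le2\|h\|+Cr_0(\|h\|+\|h^+\|)+Cr^2.$$

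So $h$ contracts by a factor $1-c\delta^2$, up to an error $Cr^2$. Together with (A.13), this shows that after $k_0=O\{\delta^{-2}\ln(1/r)\}$ steps both $\|h\|$ and $\|\Pi\alpha\|$ are at most $r^{1.99}$. At that step, $\|Z-Z_0-\sigma e\|\le r^{0.97}$.

From then on, as long as $\|Z\|\le3$, we have $\|\Pi\alpha\|\le6\epsilon\le r$. Hence (A.12) and the bound $\|h\|\le r^{1.99}$ persist. By (A.15),

$$\alpha_\circ=\Pi\alpha+\epsilon a+\epsilon'a'+O(r^{1.99}),\qquad\|\alpha^+-\alpha\|=O(r^{1.99}).$$

Project (A.11) onto the range of $A$, and use the derivative of (A.10) with respect to $v$. This gives

$$2\epsilon(Z^+-Z)=-\gamma\epsilon^2\nabla\Psi(Z)+O(r^{2.99}).$$

Interpolate the points $Z$ linearly from step $k_0$, assigning time $\gamma\epsilon/2$ to each step. The resulting curve satisfies $\|\dot Z+\nabla\Psi(Z)\|\le r^{0.9}\le\sigma^{3/2}$ until it leaves the ball of radius 3. So Lemma 4 applies.

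*Step 5: The limit.* The limit exists by Theorem 1. On its support $S$, it satisfies $\phi'(\alpha_j)=(f-E\alpha)_j$, where $\phi'(t)$ means $t^2/(1+t)$ for all $t\ne-1$. Off $S$ we have $\alpha_j=-1$. Since $|t|\le2|\phi'(t)|+1$,

$$\|\phi'(\alpha_S)\|\le\|f\|+\|E\|\{2\|\phi'(\alpha_S)\|+\sqrt p\}.$$

Thus $\|\phi'(\alpha_S)\|\le0.1$, which gives (H3).

If $\iota=1$, Lemma 4(a) shows that (A.12) holds forever. Hence no component of $\hat\beta^*$ is zero.

Suppose that $\iota=-1$. Consider any point of the form (A.16) with $\|h\|\le r^{5/4}$ and $\|Z\|\le3$. The function $q$ is constant along the range of $A$. So (A.10) and (A.15) give

$$F(\alpha)=F(\bar\alpha+h)+\gamma\epsilon^3\{\Psi(Z)-\Psi(Z_0+\sigma e)\}+O(r^{13/4}).\tag{A.17}$$

By the stationarity of $\bar\alpha$,

$$c\delta^2\|h\|^2\le F(\bar\alpha+h)-F(\bar\alpha)\le\|h\|^2.$$

Put $F_0=F(\bar\alpha)-\gamma\epsilon^3\Psi(Z_0+\sigma e)$, and note from (A.14) that

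$$r^{13/4}\ll\gamma\epsilon^3\mu^{17},\qquad\gamma\epsilon^3\ll\delta^2r^{5/2}.$$

By (A.5) and (A.17), the minimum of $F$ over $\{\|h\|\le r^{5/4},\ Z\in\mathcal B\}$ is attained in the interior. Hence $F$ has a local minimizer with $\beta$ in the positive orthant, and its value is at least $F_0-1.1\gamma\epsilon^3$.

On the other hand, Lemma 4(b) yields an iterate with $\Psi(Z)\le-2$ and $\|h\|\le r^{1.99}$. At this iterate, $F\le F_0-1.9\gamma\epsilon^3$.

If $\hat\beta^*$ had no zero component, then by (H3) it would be a stationary point of $F$ in the positive orthant. By (A.9) with $S=\{1,\dots,p\}$, its value would be at most $F_0-1.9\gamma\epsilon^3$. This contradicts Lemma 1. So $\hat\beta^*$ has a zero component, and the reduction is correct.

Finally, the time hierarchy theorem [14] provides a language in EXPTIME that cannot be decided in time $O(2^m)$. Reducing it to our problem gives the stated time bound. By (H3), an approximation within $1/4$ determines the support. ∎

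**Proof of Theorem 4.** Fix one accepted word and let $M\to\infty$ in the preceding construction. Then $p=4M+p_0$ with $p_0$ fixed, and the entries have $O(\ln p)$ bits.

By Lemma 4(b), (A.12) holds for at least one unit of time on the curve of Step 4. This takes at least $2/(\gamma\epsilon)\ge2\cdot2^{2^M}$ iterations, during which every coefficient exceeds $1/2$. The limit has a zero component. ∎
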